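# Estimating the Treatment Effect for Everyone When Cheating Depends on the Privacy Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a differentially private randomized experiment, participants who find the protection too weak may ignore the protocol. Kancharla and Kang (2021) call them cheaters, treat cheating as a fixed trait, and target the effect among non-cheaters. We let each participant cheat once the privacy loss exceeds a hidden personal tolerance, which may depend arbitrarily on the potential outcomes. The effect among non-cheaters is not identified by any design. The effect in the whole population, however, is identified whenever tolerances are positive and cheaters react to treatment no more strongly than the mechanism could. We find the minimax rate for every tolerance distribution and the exact asymptotic cost of not knowing that distribution. With $n$ participants, the mean squared error is inflated by $\frac12(\log n)^2$ with one wave of recruitment, by $\log n$ times the $k$-fold iterated logarithm of $n$ with $k\ge2$ waves, and by $2\log n$ with fully sequential recruitment. The first two costs double if subsample sizes are fixed instead of randomized. Against unrestricted cheaters, the cost has order $\sqrt n$ and sample splitting does not reduce this order.

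## 1 Introduction

### 1.1 Motivation: Cheating as a Response to the Privacy on Offer

Kancharla and Kang (2021) propose a randomized controlled trial (RCT) for sensitive outcomes, the RP-RCT. Outcomes are collected by forced randomized response (FRR), a variant of the method of Warner (1965). To handle participants who distrust the protocol, the sample is split in two and the halves receive different amounts of privacy.

The analysis of this design assumes that a person's cheating status is the same in either half. But someone who cheats out of concern for privacy may cooperate when given more of it, and the investigator chooses how much to give. Can this choice recover the average treatment effect (ATE) for everyone, including those who would have cheated? If so, how should the sample be split across privacy levels?

Strong privacy gives honest but noisy reports, while weak privacy gives precise reports from a selected group. The trade-off cannot be tuned by monitoring the cheating rate, because cheating need not be visible in the data.

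### 1.2 Review of Existing Work

When everyone complies, Ohnishi and Awan (2023), building on Duchi et al. (2018), show that the minimax squared error for the ATE under local privacy has order $(n\epsilon^2)^{-1}$ for $\epsilon\le1$. When a fixed fraction $\lambda$ reports arbitrarily, Cheu et al. (2021) show that the optimal error for a binary mean has order $(\lambda+n^{-1/2})/\epsilon$; see Acharya et al. (2021) for larger alphabets. Clark and Desharnais (1998) estimate $\lambda$ by sample splitting when all cheaters answer "no." In these works, the cheating rate does not depend on the privacy level.

Economic models do allow behavior to depend on privacy. Ljungqvist (1993) studies when truthful randomized response is rational. Ghosh and Roth (2011) and Liao et al. (2024) study buying data when privacy costs may be correlated with the data. Bassily et al. (2026) and Cyffers and Ziani (2026) study chosen or personalized privacy levels. Our setting has no payments, no declared preferences, and no observable refusal. Our identification argument is a form of identification at infinity (Chamberlain, 1986; Heckman, 1990).

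Choosing a privacy level is also an adaptation problem. Logarithmic costs of adaptation go back to Lepski (1990) and Brown and Low (1996), and Cai et al. (2025) obtain them for private density estimation. In the classical theory, all candidate estimators use the same observations. Here each participant answers at only one level, so the design must adapt as well. Iterated logarithms arise, up to constants, in selection problems with limited rounds (Agarwal et al., 2017).

### 1.3 Our Contributions

First, we show that the effect among non-cheaters is not identified, and we find the minimax rate for the population ATE under every tolerance distribution (Proposition 1 and Theorem 1). The rate of Ohnishi and Awan (2023) is the case with no cheaters.

Our main result, Theorem 2, gives the cost of not knowing the tolerance distribution as a function of the number of recruitment waves, with exact leading constants. The lower bounds allow arbitrary private mechanisms, while the upper bounds use only FRR. We know of no earlier result of this kind for private experiments.

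Finally, Theorem 3 treats unrestricted cheaters. It extends the binary bound of Cheu et al. (2021) to level-dependent cheating and sequential designs, and shows that adaptation then has a polynomial cost. All proofs are in the supplementary materials.

## 2 Setup, Review, and Definition of Tolerance

### 2.1 Review: Notation and Privacy Levels

Participants are drawn independently from a population. Participant $i$ has potential outcomes $Y_i(0),Y_i(1)\in\{0,1\}$. An independent fair coin determines the treatment $A_i$, and $Y_i=Y_i(A_i)$. The estimand is $\tau=E[Y_i(1)-Y_i(0)]$.

A mechanism $\mathcal M$ is a pair of distributions $\mathcal M_0,\mathcal M_1$ for the report $\widetilde Y_i$, on any report space. Its privacy loss $\epsilon$ is the smallest number with $e^{-\epsilon}\mathcal M_0\le\mathcal M_1\le e^\epsilon\mathcal M_0$. We call $t=\tanh(\epsilon/2)$ its *level*. With $\overline{\mathcal M}=(\mathcal M_0+\mathcal M_1)/2$, we can write
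$$
\frac{d\mathcal M_1}{d\overline{\mathcal M}}=1+\phi,\qquad \frac{d\mathcal M_0}{d\overline{\mathcal M}}=1-\phi,\qquad |\phi|\le t,\qquad \int\phi\,d\overline{\mathcal M}=0. \tag{1}
$$
An FRR that forces each of the two answers with probability $r$ has level $t=1-2r$, the probability of being asked for the truth. We fix a cap $\bar t\in(0,1)$ and allow only levels $t\le\bar t$. Every honest report is therefore differentially private, even to someone who knows the mechanism assigned.

### 2.2 Tolerance and Cheaters

Each participant has an unobserved pre-treatment *tolerance* $T_i\in[0,\bar t]$ and a personal rule for reporting when it is exceeded. The rule may use the participant's characteristics, mechanism, and treatment. Tolerances, rules, and potential outcomes may be arbitrarily dependent. For every mechanism of level $t$, we assume the following.

- **(B1) Compliance within tolerance:** If $T_i\ge t$, then $\widetilde Y_i$ is drawn from $\mathcal M_{Y_i}$.
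- **(B2) No amplification:** Among the cheaters, those with $T_i<t$, the report distributions in the two arms are within total variation distance $t$.

By (1), honest reports obey the bound in (B2). Assumption (A7) of Kancharla and Kang (2021) makes this distance zero, so (B2) is weaker. It allows constant or random answers. It also allows feeding the mechanism a false outcome, even one chosen in light of the treatment.

Write $F(t)=\Pr(T_i\le t)$, and let $\lambda(t)=\Pr(T_i<t)$ be the cheating rate. Under an FRR of level $t$, define the *score* $Z_i=(2A_i-1)(2\widetilde Y_i-1)/t$ and its mean $\theta(t)$. An honest participant's score has mean $Y_i(1)-Y_i(0)$, and by (B2) the cheaters' mean score lies in $[-1,1]$. Hence
$$
|Z_i|=1/t,\qquad |\theta(t)-\tau|\le2\lambda(t). \tag{2}
$$

### 2.3 Designs with Several Waves

A *$k$-wave procedure* recruits at most $n$ participants in $k$ consecutive waves and then estimates $\tau$. Each participant reports once. The size of a wave and the mechanisms offered in it may depend on earlier waves and on a random seed.

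The case $k=n$ is *fully sequential*. A procedure has a *fixed allocation* if its first wave does not depend on the seed. The RP-RCT with equal halves is a one-wave procedure with a fixed allocation.

## 3 Identification, Estimation, and the Cost of Unknown Tolerances

### 3.1 The Effect Among Non-Cheaters

Let $\tau_{\rm H}$ denote the ATE among non-cheaters.

**Proposition 1 (Non-Identification).** *There are two populations that generate the same distribution of data under every procedure, with $(\lambda,\tau_{\rm H})=(0,\frac12)$ in the first and $(\lambda,\tau_{\rm H})=(\frac12,1)$ in the second. In both, cheating status is the same at all positive levels and cheaters' reports are independent of treatment.*

Thus Theorem 2 of Kancharla and Kang (2021) needs an additional assumption. If cheaters report 1 with probability $c$ in both subsamples, its expression for the cheating rate equals $\lambda(1-2c)$. This is correct for the cheaters of Clark and Desharnais (1998), who have $c=0$.

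### 3.2 The Effect for Everyone

Let $\mathcal P(F)$ contain all populations that satisfy (B1) and (B2) and have tolerance distribution $F$. An investigator who knows $F$ faces the minimax risk
$$
R_n(F)=\inf\ \sup_{P\in\mathcal P(F)}E_P(\widehat\tau-\tau)^2,
$$
where the infimum is over fully sequential procedures.

**Theorem 1 (Minimax Risk with Known $F$).** *For $1\le K\le\bar t\sqrt n$, let $s_K=\min\{t:tF(t)\ge K/\sqrt n\}$. For every $F$,*
$$
\frac1{ns_K^2}\left(\frac1{1-K/\sqrt n}+\frac{\pi^2}{K^2}\right)^{-1}\le R_n(F)\le\frac{1+4K^2}{ns_K^2}.
$$
*In particular, $R_n(F)\asymp1/(ns_1^2)$ uniformly in $F$, and $R_n(F)\to0$ if and only if $F(0)=0$.*

The best level is where the cheating rate crosses the standard error. If $F(t)\asymp t^\beta$ near zero, this level has order $n^{-1/(2\beta+2)}$ and the risk has order $n^{-\beta/(\beta+1)}$. By (2), the level $n^{-1/4}$ gives a consistent estimator for every $F$ with $F(0)=0$, although it can be far from optimal.

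### 3.3 Cost of Not Knowing the Tolerances

Proposition 1 rules out estimating $F$ and plugging it in. We measure what is lost by
$$
\Pi_{n,k}=\inf_{k\text{-wave procedures}}\ \sup_F\ \sup_{P\in\mathcal P(F)}\frac{E_P(\widehat\tau-\tau)^2}{R_n(F)}.
$$
Let $L_0=n$ and $L_{i+1}=\log L_i$, so that $L_1=\log n$ and $L_2=\log\log n$.

**Theorem 2 (Exact Cost of Adaptation).** *As $n\to\infty$:*

1. *With one wave, $\Pi_{n,1}\sim\frac12L_1^2$.*
2. *For any $k=k(n)\ge2$ with $L_k\to\infty$, $\Pi_{n,k}\sim L_1L_k$.*
3. *With fully sequential recruitment, $\Pi_{n,n}\sim2L_1$.*

*Among procedures with a fixed allocation, the costs in parts 1 and 2 are asymptotic to $L_1^2$ and $2L_1L_k$.*

Thus one procedure comes within logarithmic factors of the informed investigator for all tolerance distributions at once. A second wave reduces the cost to $\log n\log\log n$, and each further wave applies another logarithm to the second factor. Randomizing the subsample sizes halves the cost in parts 1 and 2.

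### 3.4 Protocols

The $k$-wave protocol has four steps, specified fully in Section C.

1. **Split.** Spread the first wave over a geometric grid of FRR levels, with randomized subsample sizes.
2. **Project.** Start from the estimate at the least private level. Project it onto confidence intervals from increasingly private levels, recording each move.
3. **Retest.** In each later wave, retest the surviving moves and discard those that fail.
4. **Refine.** Add up the surviving moves, then correct the result using narrower intervals up to a level just beyond the last move.

Step 2 is a version of the methods of Lepski (1990) and Goldenshluger and Nemirovski (1997). Step 3 borrows repeated screening from Haupt et al. (2011) and Malloy and Nowak (2014). Because cheaters can cause a move at every level, we ration the retests by rank.

Step 4 is what makes random sizes useful. A bias that is detected is almost entirely removed, so the worst bias lies just below the detection threshold. A fixed population cannot sit just below a random threshold.

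The fully sequential protocol in Section D tests a pilot estimate at each level, starting from the most private. It saves enough participants to confirm one discrepancy.

### 3.5 Unrestricted Cheaters

Let $R_n^{\rm u}(F)$ and $\Pi^{\rm u}_{n,k}$ be the corresponding quantities when (B2) is dropped.

**Theorem 3 (Unrestricted Cheaters).** *Uniformly in $F$,*
$$
R_n^{\rm u}(F)\asymp r_n^2,\qquad r_n=\min\left\{1,\ \inf_{0<t\le\bar t}\frac{\lambda(t)+n^{-1/2}}{t}\right\}.
$$
*Moreover, $\Pi_{n,k}^{\rm u}\asymp\sqrt n$ uniformly in $k$. This order is attained by giving everyone the FRR of level $n^{-1/4}$.*

Consistency now requires $\inf_t\lambda(t)/t=0$. With uniformly distributed tolerances, for example, the risk has order $n^{-1/2}$ under (B2), but no consistent estimator exists without it.

## 4 Conclusion and Discussion

When cheating responds to privacy, splitting the sample across privacy levels cannot reveal how many people cheat. Under (B2), it does allow the population ATE to be estimated nearly as well as if the tolerance distribution were known.

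Theorem 2 is asymptotic, and its protocols are not tuned for small studies. We assume that treatment does not change tolerance. If it does, (B1) holds for the smaller of the two potential tolerances, but (B2) may fail, leaving the guarantees of Theorem 3. We have not determined the exact constant for $k$ just large enough that $L_k$ stays bounded. We also have not studied interviews in which a participant can begin cheating partway through.

## Supplementary Materials

We say that $X$ has *proxy* $v$ if $Ee^{a(X-EX)}\le e^{a^2v/2}$ for all real $a$. This implies $\operatorname{Var}X\le v$ and $\Pr(|X-EX|>x)\le2e^{-x^2/(2v)}$. By Hoeffding's lemma, a score at level $t$ has proxy $t^{-2}$. We write $\|X\|=(EX^2)^{1/2}$.

In Sections B to D, $\rho$ denotes the cost claimed in Theorem 2. We fix $\eta\in(0,1/20)$, let $n\to\infty$, and then let $\eta\to0$. Constants $C$ are absolute, while $C_\eta$ and $c_\eta$ may depend on $\eta$ and $\bar t$. All $o(1)$ terms are uniform over populations. Since $L_{i-1}\ge2L_i$, sums of a fixed nonzero power of $L_1,\dots,L_k$ are bounded by a constant times their largest term.

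### A. Proofs of Proposition 1 and Theorem 1

Call a participant a *responder* if $(Y(0),Y(1))=(0,1)$, and *neutral* if $Y(0)=Y(1)$ is a fair coin. In this section, cheaters apply the offered mechanism to a fresh fair coin.

**Proof of Proposition 1.** Let half the population be responders with $T=\bar t$, and let the rest be neutral. Give the neutral half $T=\bar t$ in the first population and $T=0$ in the second. Their reports have law $\overline{\mathcal M}$ in both arms of both populations. ∎

For the remark after the proposition, let $\mu$ be the mean honest outcome. The mean report with FRR parameter $r$ is $E_r=(1-\lambda)\{r+(1-2r)\mu\}+\lambda c$. Substitution gives
$$
1-\frac{(1-2r')E_r-(1-2r)E_{r'}}{r-r'}=\lambda(1-2c).
$$

**Proof of Theorem 1.** Put $s=s_K$ and $a=K/(s\sqrt n)$. The minimum defining $s$ exists by right continuity, and $\lambda(s)\le a\le F(s)$. By (2), the mean of $n$ scores at level $s$ attains the upper bound.

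For the lower bound, take $|\delta|\le F(s)$. Make each participant with $T\le s$ a responder with probability $|\delta|/F(s)$, reversing the two potential outcomes if $\delta<0$. Everyone else is neutral, so $\tau=\delta$. Under a mechanism of level $t$, the pair $(A,\widetilde Y)$ has density
$$
1+(2A-1)\,\delta\,\frac{\Pr(t\le T\le s)}{F(s)}\,\phi(\widetilde Y) \tag{3}
$$
relative to a fair coin times $\overline{\mathcal M}$.

For $|\delta|\le a$, the Fisher information of (3) is zero if $t>s$, and at most $s^2/(1-as)$ otherwise. The likelihood of a sequential procedure is a product of such factors, whose logarithmic derivatives are martingale differences. Its information is therefore at most $\mathcal I=ns^2/(1-K/\sqrt n)$.

The van Trees inequality with a squared cosine prior (Gill and Levit, 1995) states that information at most $\mathcal I$ on $[-a,a]$ forces a maximum risk of at least $(\mathcal I+\pi^2/a^2)^{-1}$. This is the claimed bound. Finally, the definition of $s_1$ shows that $\sqrt n\,s_1\to\infty$ exactly when $F(0)=0$. ∎

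### B. Lower Bounds in Theorem 2

We use an asymmetric two-point comparison, as in Lepski (1990) and Brown and Low (1996), at every level.

**Two populations.** Consider a $k$-wave procedure with worst-case ratio $\Pi$. We may assume $\Pi\le3\rho$. Let $P_0$ be the population in the proof of Theorem 1 with $T\equiv\bar t$ and $\delta=0$. For
$$
s\in\mathcal S=[L_1^2n^{-1/2},\,n^{-\eta/2}],\qquad y\in[\eta,1],
$$
let $P_1$ be the one with $T\equiv s$ and $\delta=(y^{-1/2}+\eta)\sqrt{\Pi/n}\,/s=o(1)$.

When $T\equiv s$, scores at level $s$ are unbiased, so $R_n\le1/(ns^2)$. By Markov's inequality, the event $E=\{\widehat\tau\ge\eta\sqrt{\Pi/n}\,/s\}$ satisfies
$$
P_1(E)\ge1-y,\qquad P_0(E)\le s^2/(\eta\bar t)^2. \tag{4}
$$

Let $t_i$ be the level offered to participant $i$, and define
$$
W_\ell(s)=\frac1{ns^2}\sum_{i\text{ in waves }1,\dots,\ell}t_i^2\,\mathbf 1\{t_i\le s\},\qquad V_\ell=ns^2\delta^2W_\ell(s).
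$$
Both are determined before wave $\ell$ is observed. Since $\int_t^\infty s^{-3}ds=1/(2t^2)$,
$$
\int_0^\infty W_\ell(s)\frac{ds}s\le\frac12,\qquad V_\ell\le\frac{(1+\eta)^2\,\Pi\,W_\ell(s)}y. \tag{5}
$$

**Change of measure.** By (3), the likelihood ratio $\mathcal L_\ell$ of $P_1$ to $P_0$ after wave $\ell$ is a product of factors $1+\xi_i$. Here $E_0(\xi_i\mid\text{past})=0$ and $|\xi_i|\le\delta t_i\mathbf 1\{t_i\le s\}=o(1)$. Taylor's theorem gives, for large $n$,
$$
E_1\{(1+\xi_i)^\eta\mid\text{past}\}=E_0\{(1+\xi_i)^{1+\eta}\mid\text{past}\}\le\exp\{\tfrac12\eta(1+2\eta)\delta^2t_i^2\mathbf 1\{t_i\le s\}\}.
$$
By the maximal inequality for nonnegative supermartingales, there is an event $\Omega$ with $P_1(\Omega)\ge1-\eta$ on which $\log\mathcal L_\ell\le(1+2\eta)V_\ell/2+C_\eta$ for all $\ell$. So for any event $E'$ determined by the seed and the first $\ell$ waves,
$$
P_1(E'\cap\Omega\cap\{V_\ell\le v\})\le C_\eta e^{(1+2\eta)v/2}P_0(E'). \tag{6}
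$$
Apply (6) to $E$ with $v=v_*(s)=4(1-3\eta)\log(1/s)$. By (4), the right side is at most $C_\eta s^{2\eta}=o(1)$. Hence, uniformly in $s$ and $y$,
$$
P_1(\Omega\cap\{V_k>v_*(s)\})\ge1-y-\eta-o(1). \tag{7}
$$

**Part 3.** Take $y=1-2\eta$ and $s=\min\mathcal S$. The event in (7) is nonempty and $W_k\le1$, so (5) gives $\Pi\ge(1-C\eta)2L_1$.

**Reduction to the first wave.** If $k=1$, put $v_1=v_*(s)$ and $\mathcal S'=\mathcal S$. In part 2, put
$$
v_1=2(1-4\eta)L_k,\qquad v_\ell=L_{k-\ell+1}^{1-\eta}\quad(2\le\ell\le k),
$$
and let $\mathcal S'=\{s\in\mathcal S:E_0W_k(s)\le\sqrt{L_k}/L_1\}$. By (5), $\mathcal S\setminus\mathcal S'$ has $ds/s$-measure $o(L_1)$, and $E_0V_k\le C_\eta L_k^{3/2}$ on $\mathcal S'$.

For $\ell<k$, we have $e^{(1+2\eta)v_\ell/2}\le L_{k-\ell}^{1-2\eta}$. Apply (6) to $\{V_{\ell+1}>v_{\ell+1}\}$ and use Markov's inequality under $P_0$:
$$
P_1(\Omega\cap\{V_\ell\le v_\ell,\ V_{\ell+1}>v_{\ell+1}\})\le C_\eta L_k^{3/2}L_{k-\ell}^{-\eta}.
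$$
These bounds sum to at most $C_\eta L_k^{3/2}e^{-\eta L_k}=o(1)$. Also $v_k\le v_*(s)$ for large $n$. In both parts 1 and 2, (7) therefore yields
$$
\Pr\{(1+\eta)^2\,\Pi\,W_1(s)/v_1>y\}\ge1-y-2\eta\qquad(s\in\mathcal S',\ y\in[\eta,1]). \tag{8}
$$
This probability involves only the seed, so it does not depend on the population.

**Parts 1 and 2.** Integrating (8) over $y$ gives $\Pi\,EW_1(s)\ge(\frac12-C\eta)v_1$. Integrating over $s$ and using (5) gives
$$
\Pi\ge(1-C\eta)\int_{\mathcal S'}v_1\frac{ds}s.
$$
On $\mathcal S$, $\log(1/s)$ runs from $\eta L_1/2$ to $(1-o(1))L_1/2$. The integral is thus at least $(1-C\eta)L_1^2/2$ in part 1 and $(1-C\eta)L_1L_k$ in part 2.

With a fixed allocation, $W_1(s)$ is not random. Taking $y=1-3\eta$ in (8) gives $\Pi W_1(s)\ge(1-C\eta)v_1$, which doubles both bounds. ∎

### C. Upper Bounds in Parts 1 and 2 of Theorem 2

#### C.1 The grid

For a large absolute constant $C_0$, define
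$$
m=\frac n{(1+C_0\eta)\rho},\qquad t_j=\bar te^{-\eta j},\qquad u_j=\frac1{t_j\sqrt m},\qquad J=\Big\lceil\frac{L_1}{2\eta}\Big\rceil.
$$
*Sampling $\nu$ units at $j$* means giving the FRR of level $t_j$ to $\lceil\nu m\rceil$ new participants. Their mean score has proxy $u_j^2/\nu$. Rounding adds at most a power of $\log n$ participants in total, which we ignore.

For the analysis, let $K=L_1^{1/4}$, $j^*=\min\{j:t_j\le s_K\}$, and $u_*=u_{j^*}$. Since $s_K\ge K/\sqrt n$, we have $J-j^*\to\infty$. By (2),
$$
|\theta(t_j)-\tau|\le b:=\frac{2K}{s_K\sqrt n}=o(u_*)\qquad(j\ge j^*). \tag{9}
$$
Theorem 1 gives $u_*^2\le(1+C\eta+o(1))\rho R_n(F)$. It therefore suffices to use at most $n$ participants and prove
$$
\|\widehat\tau-\tau\|\le(1+C\sqrt\eta+o(1))u_*. \tag{10}
$$
We will repeatedly use the fact that the projection $x'$ of a point $x$ onto an interval $Q$ satisfies
$$
|x'-\tau|\le\max\{|x-\tau|,\operatorname{dist}(\tau,Q)\}. \tag{11}
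$$

#### C.2 The procedure

Draw $\omega$ uniformly from $[0,2]$ and set
$$
I_j=\eta+\operatorname{dist}(\omega+j/\sqrt J,\,2\mathbb Z),\qquad w_j=u_j/\sqrt{I_j},\qquad g_j=w_j-w_{j-1}.
$$
Each $I_j$ is uniform on $[\eta,1+\eta]$, and $|I_j-I_{j-1}|\le J^{-1/2}$. For a fixed allocation, use $I_j\equiv1$ instead.

Let $h=\lceil2\eta^{-1}\log(2/\eta)\rceil$. For large $n$, $w_j/w_{j-1}\ge e^{\eta/2}$, so $w_{j-h}\le\eta w_j/2$ and $g_j\ge c_\eta u_j$. Put $\kappa_j=2\eta j+\sqrt J$ if $k=1$, and $\kappa_j=(1+2\eta)L_k$ if $k\ge2$.

**Wave 1.** At each $0\le j\le J+2h$, sample $4\eta\kappa_jI_j/(1-2\eta)^3$ units, with mean score $\bar Z_j$. Separately sample $\sqrt{\kappa_0}$ units, with mean score $y_j$. For $j\le J$, define
$$
x_j=\frac{\sum_{i=0}^{h-1}e^{-2\eta i}\bar Z_{j+i}}{\sum_{i=0}^{h-1}e^{-2\eta i}}.
$$
Let $c_0=x_0$, and let $c_j$ be the projection of $c_{j-1}$ onto $[x_j\pm w_j]$. Put $\Delta_j=c_j-c_{j-1}$ and $S_1=\{1\le j\le J:\Delta_j\ne0\}$.

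**Wave $\ell=2,\dots,k$.** Let $\Lambda_\ell=L_{k-\ell+1}$ and $B_\ell=\sqrt{L_k}\,(1+J\Lambda_\ell^{-1-\eta})$. Rank $S_{\ell-1}$ from its largest element down. For the element $j$ of rank $r$, put $\gamma=1+r/B_\ell$ and sample $C_\eta\Lambda_\ell/\gamma^2$ units at each of $j-1,\dots,j+h-1$.

Recompute $x_j-x_{j-1}$ from these new data and call the result $D_{j\ell}$. The constant is chosen so that $D_{j\ell}$ has conditional proxy $\gamma^2g_j^2/(16\Lambda_\ell)$. Keep $j$ in $S_\ell$ if $|D_{j\ell}|>\gamma g_j$.

**Estimator.** Let $f=c_0+\sum_{j\in S_k}\Delta_j$ and $\hat\jmath=\max(S_k\cup\{0\})$. Project $f$ successively onto $[y_j\pm\eta w_j]$ for $j=0,\dots,\hat\jmath+2h$, obtaining $f'$. Then project $f'$ onto $[f\pm w_{\hat\jmath+h}]$ and finally onto $[-1,1]$, obtaining $\widehat\tau$.

#### C.3 Sample size

The average of $I_j$ over any $\lceil2\sqrt J\rceil$ consecutive indices is $\frac12+\eta+o(1)$, or $1$ for the fixed allocation. Also, $4\eta\sum_j\kappa_j$ is asymptotic to $L_1^2$ if $k=1$ and to $2(1+2\eta)L_1L_k$ otherwise. The $y_j$ cost $o(\rho)$ units. Thus wave 1 uses at most $(1+C\eta)\rho$ units.

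Since $\sum_{r\ge1}(1+r/B)^{-2}\le B$, the later waves use at most
$$
C_\eta\sum_\ell\Lambda_\ell B_\ell\le C_\eta J\sqrt{L_k}=o(\rho)
$$
units. For large $C_0$, the total never exceeds $n$ participants.

#### C.4 Risk

We condition on $\omega$ until the last step, and all bounds are uniform in $\omega$. Write $w_*=w_{j^*}$ and $j^+=j^*+h$. Let $\theta_j=Ex_j$, which does not depend on $\omega$, and let $e_j=x_j-\theta_j$.

Since $\sum_{i<h}e^{-2\eta i}\ge(1-\eta)/(2\eta)$, the error $e_j$ has proxy $(1-2\eta)^2w_j^2/(2\kappa_j)$ for large $n$.

**Step 1: Few moves occur beyond $j^+$.** Call $j\ge j^*$ *bad* if $|e_j|>(1-2\eta)w_j$. This has probability at most $2e^{-\kappa_j}$. If $j\ge j^*$ is not bad, (9) gives $|x_j-\tau|\le(1-\eta)w_j$.

Suppose $j>j^+$ and none of $j-h,\dots,j$ is bad. Then $|c_{j-h}-\tau|\le2w_{j-h}\le\eta w_j$. The following intervals contain $\tau$, so $|c_{j-1}-\tau|\le\eta w_j$ and hence $\Delta_j=0$.

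Let $N_\ell$ count the elements of $S_\ell$ above $j^+$. We have shown that $N_1$ is at most $h+1$ times the number of bad indices. Bad events at indices congruent modulo $h$ are independent.

In wave $\ell\ge2$, each $j>j^+$ has $|\theta_j-\theta_{j-1}|\le2b\le g_j/2$. Given the past, these indices survive independently, each with probability at most $2e^{-2\Lambda_\ell}$. A sum of independent indicators with mean $\mu$ has norm at most $1+\mu$. Since $e^{\Lambda_{\ell-1}}=\Lambda_\ell$ and $e^{L_k}=\Lambda_2$, we obtain
$$
\|N_{\ell-1}\|\le C_\eta(1+J\Lambda_\ell^{-1-2\eta})\qquad(2\le\ell\le k). \tag{12}
$$

**Step 2: The event $\{\hat\jmath>j^+\}$ contributes $o(u_*^2)$.** If $k\ge2$, its probability is at most $2Jn^{-2}$, the loss is at most 4, and $u_*^2\ge1/n$.

If $k=1$ and $\hat\jmath=j>j^+$, then $f=c_j$ and $|\widehat\tau-\tau|\le C_\eta w_j+(|e_j|-w_j)_+$. Step 1 gives $\Pr(\hat\jmath=j)\le C_\eta e^{-\kappa_j}$. Integrating the tail of $e_j$ gives $E(|e_j|-w_j)_+^2\le Cw_j^2e^{-\kappa_j}$. The total contribution is at most
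$$
C_\eta\sum_{j\le J}w_j^2e^{-\kappa_j}\le C_\eta Je^{-\sqrt J}u_0^2=o(u_*^2).
$$

**Step 3: Discarded moves are small.** Because $|c_{j-1}-x_{j-1}|\le w_{j-1}$, we have $|\Delta_j|\le(|x_j-x_{j-1}|-g_j)_+$. If $j\le j^+$ is discarded in wave $\ell$, it follows that
$$
|\Delta_j|\le|e_j-e_{j-1}|+|D_{j\ell}-(\theta_j-\theta_{j-1})|+g_jr/B_\ell,
$$
where $r\le N_{\ell-1}+j^+-j+1$. Therefore
$$
\|\Delta_j\mathbf 1\{j\notin S_k\}\|\le\frac{2w_j}{\sqrt{L_k}}+g_j\sum_{\ell=2}^k\left\{\Lambda_\ell^{-1/2}+\frac{2(\|N_{\ell-1}\|+j^+-j+1)}{B_\ell}\right\}.
$$
Each of the sums $\sum_\ell\Lambda_\ell^{-1/2}$, $\sum_\ell B_\ell^{-1}$, and $\sum_\ell J\Lambda_\ell^{-1-2\eta}/B_\ell$ is at most $C_\eta L_k^{-1/2}$. By (12), the right side is at most $C_\eta L_k^{-1/2}(j^+-j+1)w_j$.

Summing over $j$ shows that $U=\sum_{j\le j^+,\,j\notin S_k}|\Delta_j|$ has norm $o(u_*)$. When $k=1$, $U=0$. Consequently the remainder
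$$
\mathcal R=U+b+\sum_{j\le j^+}|e_j|+\max_{j^*\le j\le j^*+3h}|y_j-\tau|
$$
satisfies $\|\mathcal R\|=o(u_*)$.

**Step 4: The error on $\{\hat\jmath\le j^+\}$.** For $\hat\jmath\le i\le j^+$, we have $|f-c_i|\le U$, and so
$$
|f-\theta_i|\le w_i+|e_i|+U. \tag{13}
$$
Whenever $\hat\jmath+2h\ge j^*$, the projection at $j^*$ and (11) also give $|f'-\tau|\le\eta w_*+\mathcal R$.

Suppose first that $\hat\jmath\ge j^*-h$. Taking $i=\max(\hat\jmath,j^*)$ in (13) gives $|f-\tau|\le w_{\hat\jmath+h}+\mathcal R$. By (11), $|\widehat\tau-\tau|\le\eta w_*+\mathcal R$.

Suppose next that $\hat\jmath<j^*-h$. The projection of $f'$ onto $[f\pm w_{\hat\jmath+h}]$ lies between $f$ and $f'$. If $\hat\jmath+2h<j^*$, it is also within $\eta w_*$ of $f$. In either case,
$$
|\widehat\tau-\tau|\le|f-\tau|+\eta w_*+\mathcal R.
$$
Let $D=|\theta_{j^*-h}-\tau|$, with $D=0$ if $j^*<h$. Applying (13) at $i=j^*-h$ and $i=j^*$ gives
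$$
|f-\tau|\le D+\eta w_*+\mathcal R,\qquad D\le(1+\eta)w_*+2\mathcal R.
$$
If $D>(1+2\eta)w_*$, the second inequality forces $D\le C_\eta\mathcal R$. Thus, throughout $\{\hat\jmath\le j^+\}$,
$$
|\widehat\tau-\tau|\le D\,\mathbf 1\{D\le(1+2\eta)w_*\}+2\eta w_*+C_\eta\mathcal R. \tag{14}
$$

**Step 5: Averaging over $\omega$.** The number $D$ is not random, and $\Pr(I_{j^*}\le z)\le z$ under either allocation. So for $D>0$, the first term of (14) has second moment
$$
D^2\Pr\{I_{j^*}\le(1+2\eta)^2u_*^2/D^2\}\le(1+2\eta)^2u_*^2.
$$
The second term is at most $2\sqrt\eta\,u_*$. Together with Step 2, this proves (10). ∎

### D. Upper Bound in Part 3 of Theorem 2

Use the notation of Section C.1 with $\rho=2L_1$. Let $G=\lceil L_1^{1/8}\rceil$ and $H=L_1^{1/4}$.

#### D.1 The procedure

1. **Pilot.** Run the two-wave procedure on $\lfloor\eta n\rfloor$ participants, obtaining $f\in[-1,1]$.

2. **Scan.** For $j=J,J-1,\dots,0$ and each sign $\sigma=\pm1$, recruit participants at level $t_j$ until
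$$
\sum_i\{\sigma(Z_i-f)-u_j/2\}\le-\eta mu_j.
$$
If a test has not ended after $\lceil Hm\rceil$ participants, raise an *alarm* at $\hat\jmath=j$ and go to step 3. After completing $j$, stop and output $f$ if $j=0$ or if the scan has used more than $4\eta(1+3\eta)(J-j)+\eta L_1$ units.

3. **Refine.** At each $j\ge0$ with $|j-\hat\jmath|\le2G$, sample $H$ units, with mean $y_j$. Project $f$ onto the intervals $[y_j\pm2\eta u_j]$ in increasing order of $j$, and then onto $[f\pm u_{\hat\jmath+G}]$. Call the result $f'$.

4. **Confirm.** If none of these $j$ has $|y_j-f|>u_j$, output $f$. Otherwise, sample $(4\eta\hat\jmath+2\sqrt J)/(1-3\eta)^2$ units at the largest such $j$. Output $f'$ if their mean differs from $f$ by more than $(1-2\eta)u_j$, and output $f$ otherwise.

The main costs of steps 2 and 4 are proportional to $J-\hat\jmath$ and $\hat\jmath$, and $GH=o(L_1)$. Steps 2 to 4 therefore use at most $(1+C\eta)4\eta J\le(1+C\eta)\rho$ units. For large $C_0$, the total including the pilot is at most $n$.

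#### D.2 Risk

Let $D=|f-\tau|$. The level $s_K$ computed for the pilot's sample size is at least the one computed for $n$. Section C therefore gives $ED^2\le C_\eta L_2u_*^2$.

Condition on $f$, and imagine that the data for every test are drawn in advance. Define
$$
j^\circ=\min\{j\ge j^*:\eta u_j\ge D+b\},\qquad j_1=\max(j^*,j^\circ-G),\qquad u=u_{j_1}.
$$
Since $D+b\le4$ and $u_J\to\infty$, we have $j^\circ\le J$. Call $j\ge j^\circ$ *quiet*. At quiet indices, $|\theta(t_j)-f|\le\eta u_j$.

We have $u\le u_*+C_\eta e^{-\eta G}(D+b)$, so $\|u\|\le(1+o(1))u_*$. For (10), it is enough to bound the conditional risk by $(1+C\eta+o(1))u^2$.

**A good event.** Let $\mathcal E$ be the event that:

- no alarm is raised at a quiet index;
- the budget rule is not triggered at any $j\ge j_1$;
- every mean in steps 3 and 4 is within $\eta u_j$ of its expectation.

At a quiet index, the test increments have proxy $mu_j^2$, mean at most $-(\frac12-\eta)u_j$, and absolute value at most $3\sqrt m\,u_j$. An alarm therefore has probability at most $e^{-c_\eta H}$. By Wald's identity, the expected length of a test is at most
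$$
\frac{\eta m+3\sqrt m}{\frac12-\eta}\le2\eta(1+3\eta)m.
$$
Test lengths are independent and at most $\lceil Hm\rceil$. By Hoeffding's inequality, the chance that some cumulative cost over quiet indices exceeds its mean by $\eta L_1/2$ units is at most $(J+1)e^{-c_\eta L_1/H^2}$. The at most $G$ other indices $j\ge j_1$ cost $o(L_1)$ units. Applying the tail bound to steps 3 and 4 as well gives $\Pr(\mathcal E^c)\le e^{-c_\eta H}$.

**The contribution of $\mathcal E^c$.** If the output is $f$, or if $\hat\jmath<j^\circ+2G$, the error is at most $2e^{4\eta G}u$. This contributes $o(u^2)$ because $G=o(H)$.

If $\hat\jmath=j\ge j^\circ+2G$, all indices in step 3 are quiet. Confirmation then has probability at most $2e^{-2\eta j-\sqrt J}$, and the error is at most $2u_{j+G}$. Summing over $j$ gives at most $8(J+1)e^{2\eta G-\sqrt J}u_0^2=o(u^2)$.

**The contribution of $\mathcal E$.** On $\mathcal E$, the intervals $[y_j\pm2\eta u_j]$ with $j\ge j_1$ contain $\tau$. If $j_1$ is among the indices of step 3, the point before the last projection is thus within $4\eta u$ of $\tau$, and $f'$ lies between that point and $f$. Otherwise $\hat\jmath+2G<j_1$, so $|f'-f|\le\eta u$. Hence
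$$
|\widehat\tau-\tau|\le D+4\eta u\quad\text{on }\mathcal E. \tag{15}
$$
This suffices if $D\le(1+2\eta)u$.

Suppose $D>(1+2\eta)u$. Let $M$ be the event that no test at an index $j\ge j_1$ would raise an alarm. On $\mathcal E\setminus M$, we have $j_1\le\hat\jmath<j_1+G$ and $|y_{j_1}-f|>u$, so step 4 outputs $f'$. Also $D\le u_{\hat\jmath+G}$, so the last interval of step 3 contains $\tau$. The error is then at most $4\eta u$.

It remains to bound $\Pr(M)$. Put $x=(D-b)/u>1$. At $j\ge j_1$, the test with $\sigma=\operatorname{sign}(\tau-f)$ has increments of mean $\mu\ge D-b-u_j/2$. If $\mu>0$ and $X_i$ are its partial sums, then $\exp\{-2\mu X_i/(mu_j^2)\}$ is a supermartingale. The test therefore reaches its lower boundary with probability at most $e^{-2\eta\mu/u_j}$. By independence,
$$
\Pr(M)\le\exp\Big\{-\eta\sum_{i\ge0}(2xe^{-\eta i}-1)_+\Big\}\le\exp\Big\{-\int_0^\infty(2xe^{-v}-1)_+\,dv\Big\}=2xe^{1-2x}.
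$$
Terms with $j_1+i>J$ vanish because those indices are quiet. Finally,
$$
\max_{x>0}2x^3e^{1-2x}=\frac{27}{4e^2}<1.
$$
By (15), $\mathcal E$ contributes at most $16\eta^2u^2+(x+5\eta)^2u^2\Pr(M)\le(1+C\eta)u^2$. This completes the proof of Theorem 2. ∎

### E. Proof of Theorem 3

**Minimax risk.** Without (B2), $|\theta(t)-\tau|\le2\lambda(t)/t$. The mean score at level $t$ thus has risk at most
$$
4\{\lambda(t)+n^{-1/2}\}^2/t^2. \tag{16}
$$
Together with the estimator $0$, this gives $R_n^{\rm u}(F)\le4r_n^2$.

For the lower bound, cheaters cancel the honest signal, following the idea of Cheu et al. (2021). Let $T\sim F$ be independent of the outcomes. In one population, everyone is neutral and cheaters report from $\overline{\mathcal M}$. In the other, a fraction $\delta=r_n/2$ are responders and the rest are neutral.

In the second population, cheaters at level $t$ report with density $1-(2A-1)a\phi/t$, where $a=\min\{1,(1-\lambda(t))\delta t/\lambda(t)\}$. The observed density is
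$$
1+(2A-1)\{(1-\lambda(t))\delta t-\lambda(t)\}_+\,\phi/t.
$$
By the definition of $r_n$, it is within $1/(2\sqrt n)$ of 1. For any sequential procedure, the chi-squared divergence between the two laws is therefore at most $(1+1/(4n))^n-1<1/3$. Their total variation distance is below $1/2$, so every estimator has risk at least $\delta^2/16$ under one of them.

**Upper bound on the cost.** Use the mean score at $s=n^{-1/4}$, projected onto $[-1,1]$. If $r_n\ge s/2$, its risk is at most $4\le16\sqrt n\,r_n^2$.

Otherwise, some $t$ satisfies $\{\lambda(t)+n^{-1/2}\}/t\le2r_n<s$. This forces $t>s$, and so $\lambda(s)+n^{-1/2}\le2r_n$. By (16), the risk is again at most $16\sqrt n\,r_n^2$.

**Lower bound on the cost.** Keep $s=n^{-1/4}$. Take the population from the proof of Theorem 1 with $T\equiv s$ and $\delta=\frac12$. Compare it with a neutral population in which $T=0$ with probability $s$ and $T=\bar t$ otherwise, and whose cheaters report with density $1+(2A-1)\phi\,\mathbf 1\{t\le s\}/(2s)$.

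Under every mechanism, both populations produce the density $1+(2A-1)\phi\,\mathbf 1\{t\le s\}/2$. Their ATEs differ by $\frac12$, so every procedure has risk at least $1/16$ under one of them. By (16), applied at $s$ and at $\bar t$ respectively, both tolerance distributions have $R_n^{\rm u}=O(n^{-1/2})$. ∎
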